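# A short proof of the expansion of the expected regret risk under double inverse sampling

Claude

*Autonomous unpublished manuscript*

Let an individual be drawn from one of two populations $\Omega_1,\Omega_2$, with known positive probabilities $\pi_1,\pi_2$ adding up to one. Its label $Y$ is to be predicted from a feature vector $X\in\chi\subset\mathbb R^p$ (see [1] for the general theory). In $\Omega_i$ the vector $X$ has density $p_i(x)=p(x;\theta_i)$, where $\theta_i\in\Theta\subset\mathbb R^m$. Write $\alpha=(\theta_1',\theta_2')'$ for the true parameter.

Assigning a member of $\Omega_i$ to $\Omega_j$ has a finite cost $C(i,j)$, and we put $l_i=\pi_i\big(C(i,3-i)-C(i,i)\big)>0$. With $G_0=l_1p_1-l_2p_2$, a rule $d:\chi\to\{1,2\}$ has risk

$$R(d)=\sum_{i=1}^2\pi_i\int_\chi C(i,d(x))\,p_i(x)\,dx=\text{const}-\int_{\{d=1\}}G_0(x)\,dx .$$

For $\beta=(\beta_1',\beta_2')'\in\Theta^2$ let $G(x,\beta)=l_1p(x;\beta_1)-l_2p(x;\beta_2)$. Let $d(x,\beta)$ be the rule that chooses $\Omega_1$ exactly when $G(x,\beta)\ge0$, and let $R_A(\beta)$ be its risk. Then $d(\cdot,\alpha)$ is the Bayes rule, with risk $R_B=R_A(\alpha)$, and the regret is

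$$r(\beta)=R_A(\beta)-R_B=\int_{D(\beta)}|G_0(x)|\,dx,\qquad D(\beta)=\{x: d(x,\beta)\ne d(x,\alpha)\}. \tag{1}$$

In particular, $0\le r\le l_1+l_2$.

The parameter is estimated from a labelled training sample $T$ containing $M_i$ individuals from $\Omega_i$. Put $M_0=\min(M_1,M_2)$. Two ways of collecting $T$ will appear.

- Under *separate sampling* (SS), $T$ consists of two independent random samples of fixed sizes $M_1,M_2$.
- Under *double inverse sampling* (DIS), independent copies of $(X,Y)$ are observed until, for the first time, $M_1\ge k_1$ and $M_2\ge k_2$. The quotas $k_i$ are positive integers, and $k_0=\min(k_1,k_2)$.

In both cases the maximum likelihood estimate $\hat\theta_i$ is computed from the observations belonging to $\Omega_i$. With $\hat\alpha=(\hat\theta_1',\hat\theta_2')'$, the expected regret risk is $\mathrm{ERR}=E_T\,r(\hat\alpha)$.

The aim of this note is to simplify the proof of Dučinskas's expansion of ERR under DIS [2, Theorem 2]. The proof in [2] starts from the corresponding expansion under SS, quoted from earlier work of the same author. It then uses the exact laws of $M_1,M_2$, expands $E(1/M_i)$ in incomplete beta functions, and applies Wishart's normal approximation, which gives three limiting cases. Here these steps are replaced by the identity

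$$M_1=\max\big(k_1,\;k_2M_1/M_2\big),$$

the law of large numbers and bounded convergence. The assumption that $k_1/k_2$ converges then becomes unnecessary. So that no part of the argument rests on a quotation, the SS expansion is also proved, under the conditions spelled out below.

Applying the strong law at a stopping time and then passing to expectations is a standard device of sequential analysis; see Chow and Robbins [3]. The quadratic approximation to the regret of an estimated rule is classical; see O'Neill [4]. The use of $G_0$ as a coordinate across the decision boundary is also known. A recent multiclass version, with its own tail and moment conditions, is in [5, Theorem 4.2 and Corollary 4.3]. No novelty is claimed for these ideas.

We need some more notation. Let

$$\Gamma=\{x\in\chi:G_0(x)=0\},$$

and let $\gamma$ be surface measure on $\Gamma$ (counting measure if $p=1$). Let $I_i$ be the Fisher information matrix at $\theta_i$. We call the densities *regular* if $\chi$ is open, each $\theta_i$ is interior to $\Theta$, $p(x;\theta)$ is continuously differentiable in $(x,\theta)$ for $\theta$ near $\theta_i$, each $I_i$ is finite and positive definite, and $\nabla_xG_0\neq0$ on $\Gamma$.

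*Conditions R* are that the densities are regular and that the following hold.

a) The estimate based on $n$ observations from $\Omega_i$ satisfies $\hat\theta_i=\theta_i+h_{in}n^{-1/2}+o_P(n^{-1/2})$, where $h_{in}$ converges in law to $N(0,I_i^{-1})$.

b) $R_A$ is twice continuously differentiable near $\alpha$.

c) Under SS the variables $M_0\,r(\hat\alpha)$, for $M_1,M_2\ge1$, are uniformly integrable. Moreover, for each $u\in\mathbb R^{2m}$ the quantity

$$\tau(u)=\inf_{K\subset\chi\text{ compact}}\ \limsup_{\varepsilon\downarrow0}\ \varepsilon^{-2}\int_{D(\alpha+\varepsilon u)\setminus K}|G_0|\,dx$$

is zero.

By b) and (1), $r(\beta)\le \text{const}\cdot|\beta-\alpha|^2$. So c) holds, for example, if the variables $n|\hat\theta_i-\theta_i|^2$ are uniformly integrable and $D(\beta)$ stays in a compact subset of $\chi$ for $\beta$ near $\alpha$.

In [2] the word "regular" is left undefined, the law of the leading term in a) is implicit, b) is phrased for $E_T(R_A)$, and c) is not stated. Our explicit reading does not weaken the result, for two reasons. First, given the other conditions, c) is *equivalent* to the SS expansion on which [2] relies. Second, the proof of Theorem 2 uses only that expansion. It therefore applies under every reading of the hypotheses of [2] for which Theorem 1 of [2] holds.

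**THEOREM 1** (cf. [2, Theorem 1]). *Under conditions R and the SS scheme, as $M_0\to\infty$,*

$$\mathrm{ERR}=\frac12\sum_{i=1}^2\frac{a_i}{M_i}+o(M_0^{-1}), \tag{2}$$

*where*

$$a_i=l_i^2\int_\Gamma\nabla_{\theta_i}'p_i(x)\,I_i^{-1}\,\nabla_{\theta_i}p_i(x)\,|\nabla_xG_0(x)|^{-1}\,d\gamma<\infty. \tag{3}$$

*Conversely, for regular densities satisfying a) and b), expansion (2) implies c).*

**THEOREM 2.** *Assume conditions R or, more generally, that (2) holds under SS. Then under the DIS scheme, as $k_0\to\infty$,*

$$\mathrm{ERR}=\frac12\sum_{i=1}^2\frac{a_i}{n_i}+o(k_0^{-1}),\qquad n_i=\max_{j=1,2}\,k_j\frac{\pi_i}{\pi_j}. \tag{4}$$

*In particular, if $k_1/k_2\to\lambda\in(0,\infty)$ and $\lambda_0=\pi_1/\pi_2$, then*

$$\mathrm{ERR}=\frac12\sum_{i=1}^2\frac{a_i}{d_i}+o(k_0^{-1}),\qquad d_i=\big(1\vee(\lambda_0/\lambda)^{3-2i}\big)k_i. \tag{5}$$

*Proof of Theorem 2.* Use one infinite sequence of independent copies of $(X,Y)$ for all quotas. When sampling stops, both quotas are met and at least one is met exactly, so $\max_j k_j/M_j=1$. Multiplying by $M_i$ gives

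$$M_i=\max_{j=1,2}\,k_j\frac{M_i}{M_j}. \tag{6}$$

At least $k_0$ individuals are drawn, so the strong law of large numbers gives $M_i/M_j\to\pi_i/\pi_j$ almost surely. Comparing (6) with the definition of $n_i$, we get $M_i/n_i\to1$ almost surely. Since $M_i\ge k_0$ and $n_i\ge k_0$, bounded convergence yields

$$E\left|\frac{k_0}{M_i}-\frac{k_0}{n_i}\right|\le E\min\left(1,\ \Big|\frac{n_i}{M_i}-1\Big|\right)\longrightarrow0. \tag{7}$$

The stopping rule depends only on the labels. Hence, given the labels, $T$ is an SS sample of sizes $M_1,M_2$, and (2) applies to the conditional expectation of $r(\hat\alpha)$. The remainder in (2) is $o(k_0^{-1})$ uniformly over all sizes with $M_0\ge k_0$. Therefore

$$\mathrm{ERR}=\frac12\sum_{i=1}^2a_i\,E(1/M_i)+o(k_0^{-1}),$$

and (7) gives (4). If $k_1/k_2\to\lambda$, then $n_i/d_i\to1$, which gives (5). ∎

*Proof of Theorem 1.* The function $r$ attains its minimum $0$ at $\alpha$. So by b), with $H$ its Hessian there,

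$$r(\alpha+v)=\tfrac12v'Hv+o(|v|^2). \tag{8}$$

We first identify $H$. Fix $u\in\mathbb R^{2m}$, and write $b(x)=\nabla_\beta G(x,\alpha)$, $g=u'b$ and $D_\varepsilon=D(\alpha+\varepsilon u)$. We claim that for every continuous $\varphi:\chi\to[0,1]$ with compact support,

$$\lim_{\varepsilon\downarrow0}\varepsilon^{-2}\int_{D_\varepsilon}\varphi\,|G_0|\,dx=\frac12\int_\Gamma\frac{\varphi\,g^2}{|\nabla_xG_0|}\,d\gamma. \tag{9}$$

On $D_\varepsilon\cap\operatorname{supp}\varphi$ we have $|G_0(x)|\le|G(x,\alpha+\varepsilon u)-G_0(x)|\le c\varepsilon$, for a constant $c$ and all small $\varepsilon$. Thus both sides of (9) vanish if $\operatorname{supp}\varphi$ misses $\Gamma$. By a partition of unity, it remains to treat $\varphi$ supported in a small neighbourhood of a point of $\Gamma$.

There some derivative $\partial G_0/\partial x^j$ is nonzero. So $t=G_0(x)$ and the vector $y$ of the other $p-1$ components of $x$ are local coordinates, which we let range over a box. Then $dx=J\,dy\,dt$ with $J=|\partial G_0/\partial x^j|^{-1}$, and on $t=0$ we have $J\,dy=|\nabla_xG_0|^{-1}d\gamma$. After the substitution $t=\varepsilon s$, the expression under the limit in (9) becomes

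$$\iint_{|s|\le c}|s|\,(\varphi J)(y,\varepsilon s)\,\mathbf 1_{D_\varepsilon}(y,\varepsilon s)\,ds\,dy .$$

At the point with coordinates $(y,\varepsilon s)$ we have $G_0/\varepsilon=s$ and $G(\cdot,\alpha+\varepsilon u)/\varepsilon\to s+g(y,0)$. So the indicator converges almost everywhere to the indicator that $s$ lies between $0$ and $-g(y,0)$. The integral of $|s|$ over this interval is $g(y,0)^2/2$, and dominated convergence proves (9).

Combining (1), (8) and (9), we obtain

$$\lim_{\varepsilon\downarrow0}\varepsilon^{-2}\int_{D_\varepsilon}(1-\varphi)|G_0|\,dx=\frac12u'Hu-\frac12\int_\Gamma\frac{\varphi\,g^2}{|\nabla_xG_0|}\,d\gamma .$$

Take the infimum over $\varphi$. On the left this gives $\tau(u)$, because $\varphi\le\mathbf 1_{\operatorname{supp}\varphi}$ and every compact $K\subset\chi$ admits some $\varphi\ge\mathbf 1_K$. Hence, by monotone convergence,

$$0\le\tau(u)=\tfrac12u'(H-B)u,\qquad B=\int_\Gamma\frac{b\,b'}{|\nabla_xG_0|}\,d\gamma. \tag{10}$$

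The integral defining $B$ converges, since $\int_\Gamma g^2|\nabla_xG_0|^{-1}d\gamma\le u'Hu$ for every $u$. Its diagonal $m\times m$ blocks satisfy $\operatorname{tr}(B_{ii}I_i^{-1})=a_i$.

Now take a sequence of sample sizes with

$$M_0\to\infty,\qquad M_0/M_i\to c_i\in[0,1]\quad(i=1,2). \tag{11}$$

By a) and the independence of the two samples, $\sqrt{M_0}\,(\hat\alpha-\alpha)$ converges in law to a centred normal vector $Z$ with covariance $\operatorname{diag}(c_1I_1^{-1},c_2I_2^{-1})$. By (8), $W=M_0\,r(\hat\alpha)$ converges in law to $\frac12Z'HZ$. By (10), this limit has mean

$$E\big(\tfrac12Z'HZ\big)=\tfrac12(c_1a_1+c_2a_2)+E\,\tau(Z). \tag{12}$$

We use a standard fact [6, Theorems 3.4–3.6]. If nonnegative integrable variables $V_n$ converge in law to an integrable $V$, then $\liminf EV_n\ge EV$, and $EV_n\to EV$ if and only if the $V_n$ are uniformly integrable.

Under c), this fact and (12) give $EW\to\frac12(c_1a_1+c_2a_2)$, which is (2) along the sequence (11). Every sequence with $M_0\to\infty$ has a subsequence of the form (11), so (2) follows.

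Conversely, assume (2). Taking $M_1=M_2$, the inequality for the lower limit and (12) give $E\,\tau(Z)\le0$, with $Z$ nondegenerate. So the nonnegative quadratic form $\tau$ vanishes. Then (2), (12) and the same fact show that $W$ is uniformly integrable along every sequence (11). If the whole family were not uniformly integrable, it would contain members $W_n$ with $E\,W_n\mathbf 1\{W_n>n\}\ge\eta>0$ for all $n$. Since $W\le(l_1+l_2)M_0$, their sample sizes would satisfy $M_0\to\infty$, and a subsequence of the form (11) would give a contradiction. Thus c) holds. ∎

Formula (4) has a direct use in choosing quotas. Under the assumptions of Theorem 2, DIS gives the same expected regret, up to $o(k_0^{-1})$, as a separate sample of total size $\max(k_1/\pi_1,k_2/\pi_2)$ divided in the proportion $\pi_1:\pi_2$.

## References

[1] G. J. McLachlan, *Discriminant Analysis and Statistical Pattern Recognition*, Wiley, New York (1992).

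[2] K. Dučinskas, An asymptotic expansion of the expected regret risk of classification under double inverse sampling scheme, *Lietuvos matematikos rinkinys*, **37**(I), 187–192 (1997). doi:10.15388/LMD.1997.38211.

[3] Y. S. Chow and H. Robbins, On the asymptotic theory of fixed-width sequential confidence intervals for the mean, *Ann. Math. Statist.*, **36**, 457–462 (1965).

[4] T. J. O'Neill, The general distribution of the error rate of a classification procedure with application to logistic regression discrimination, *J. Amer. Statist. Assoc.*, **75**, 154–160 (1980).

[5] F. Setoudehtazangi and G. J. McLachlan, Informative label missingness in multiclass classification: information geometry and excess risk, arXiv:2608.30561 (2026).

[6] P. Billingsley, *Convergence of Probability Measures*, 2nd ed., Wiley, New York (1999).

**Trumpas laukiamo rizikos prieaugio skleidinio įrodymas dvigubos inversinės imties atveju**

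Pateikiamas trumpas K. Dučinsko teoremos įrodymas. Jei laukiamo rizikos prieaugio skleidinys galioja fiksuoto dydžio mokymo imtims, tai atitinkamas skleidinys dvigubai inversinei schemai išplaukia iš sustiprintojo didžiųjų skaičių dėsnio. Fiksuoto dydžio imčių atvejis taip pat įrodomas, esant nurodytoms reguliarumo sąlygoms.
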